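# On the Price of Case Specific Neighborhoods in Nearest Neighbor Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best number $k$ of nearest neighbors varies from one test case to another. Existing guarantees for rules that compete with the ideal case specific $k$ lose a factor $\log N$, where $N$ is the sample size, and at a single test point this loss is unavoidable. This article determines the factor that must be lost when the squared error of the estimated posterior probability is averaged over test cases. Suppose that the proportion of test cases having any given point among their $k$ nearest neighbors is at least $k/(AN)$. Then the worst-case factor is of exact order $\min\{A,\log N\}$, in arbitrary metric spaces and with constants free of the dimension. Over all continuous distributions on the line, it is of exact order $\log\log N$. In the plane and in every higher dimension, it is of exact order $\log N$. One aggregate of nearest neighbor estimates, with no tuning parameter, attains all three bounds. For every distribution, it also matches each regularly varying choice of $k$ without a logarithmic loss.

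**Index Terms :** Anti-hubs, exponential weights, neighborhood parameter, oracle inequality, posterior probability, random coverings, spatial adaptation.

## 1 Introduction

In a two-class problem, the training sample consists of $N$ independent copies of a pair $(X,Y)$, where $X$ takes values in a metric space and $Y\in\{0,1\}$ is the class label. The $k$-nearest neighbor method estimates the posterior probability $\eta(x)=P(Y=1\mid X=x)$ by the mean label $\hat\eta_k(x)$ of the $k$ observations closest to $x$ [25], [6]. A large $k$ is preferable where $\eta$ is flat, and a small one where it changes quickly.

Ghosh, Chaudhuri and Murthy [13] stressed that the ideal $k$ is therefore case specific. They displayed the whole sequence $\hat\eta_1(x),\hat\eta_2(x),\ldots$ and averaged it using cross-validated weights. Those weights are the same for all $x$, so the question behind their work remained open: *can a data-driven rule do as well as an oracle that chooses $k$ separately for each test case?*

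The choice of a common $k$, or of common weights, is studied in [2] and [23], and a choice driven by the density of $X$ in [7]. Rules that adapt to the local behavior of $\eta$ compare estimates across scales at each $x$, in the manner of Lepski [16], [18], [14]. Nearest neighbor versions are given in [5], [15], [3], [20] and [28]. Their guarantees carry a logarithmic factor. This factor is necessary for the risk at a fixed point [16]. It is also necessary for the integrated risk when the oracle selects wavelet coefficients [10].

On the other hand, rates without logarithms are available over smoothness classes on Euclidean domains, through selection among dyadic partitions or varying bandwidths [4], [1], [17]. These methods rest on the Euclidean grid, and their constants depend on the dimension. To our knowledge, the cost of matching the case specific nearest neighbor oracle in integrated risk has not been determined.

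We show that this cost is governed by *anti-hubs*, that is, points that are rarely neighbors of other points [21]. In their absence the cost is a constant, in any dimension and for any measurable $\eta$. On the line, anti-hubs can raise it to $\log\log N$ and no further. In the plane they can raise it to $\log N$.

Section 2 defines the oracle and states the main theorem. Section 3 constructs the aggregate and gives its risk bounds. Section 4 describes the distributions that show these bounds to be sharp. Sections 5 and 6 discuss computation and scope. All proofs are in the Appendix.

## 2 The ideal case specific neighborhood

Let $(\mathcal X,\rho)$ be a separable metric space. We call the distribution $\mu$ of $X$ the *design*. Throughout, we assume that $\rho(x,X)$ has a continuous distribution for every $x$, so that ties do not occur. Put
$$F(x,y)=\mu\{w:\rho(x,w)\le\rho(x,y)\},\qquad B(x,u)=\{y:F(x,y)\le u\}.$$
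Thus $B(x,u)$ is the ball of mass $u$ around $x$. Let $\bar\eta(x,u)$ be the mean of $\eta$ over this ball.

The risk of an estimate $\tilde\eta$ is $R(\tilde\eta)=E\{\tilde\eta(X)-\eta(X)\}^2$, where $X$ is a new observation. The misclassification probability of the corresponding classifier exceeds the Bayes risk by at most $2R(\tilde\eta)^{1/2}$. With more than two classes, each posterior can be treated in the same way.

### 2.1 Risk of the ideal choice

Fix $p\in(2,\infty]$, and measure the variation of $\eta$ near $x$ by
$$\omega(x,u)=\sup_{0<v\le u}\Big\{\frac1v\int_{B(x,v)}|\eta(y)-\eta(x)|^p\,d\mu(y)\Big\}^{1/p},$$
with an essential supremum when $p=\infty$.

The number of observations in $B(x,k/N)$ and the sum of their labels both have variance at most $k$. This sum differs from $k\hat\eta_k(x)$ by no more than the number differs from $k$. Hence
$$E\{\hat\eta_k(x)-\bar\eta(x,k/N)\}^2\le 4/k. \tag{1}$$
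An oracle that balances bias and variance at each $x$ therefore has risk at most $8R^*$, where
$$R^*=\int\min_{1\le k\le N}\Big\{\omega^2(x,k/N)+\frac1k\Big\}\,d\mu(x).$$
We call $R^*$ the *ideal risk*. It is at least $1/N$. By the Lebesgue–Besicovitch theorem, it tends to zero for every distribution in $\mathbb R^d$. If $\omega(x,u)\le g(x)u^\beta$, then
$$R^*=O\Big(N^{-2\beta/(2\beta+1)}\int g^{2/(2\beta+1)}\,d\mu+N^{-1}\Big). \tag{2}$$

As in [14] and [18], the bias is represented by a bound that increases with $k$. Some such convention is needed, since otherwise the oracle could encode $\eta(x)$ in its choice of $k$.

To see this, take three widely separated intervals with masses $1/6$, $1/6$ and $2/3$, from left to right. Let $\eta$ be $0$ on the second and $1$ on the third. On the first, let it be an arbitrary pattern of the values $1/4$ and $3/4$ in equal proportions. At each point of the first interval, either $k=N/3$ or $k=N$ has mean squared error $O(1/N)$, although the pattern cannot be learned.

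### 2.2 Anti-hubs and the price of the ideal choice

The test cases that have $x$ in their neighborhood of mass $v$ form the set $\{z:x\in B(z,v)\}$. Averaged over $x$, the mass of this set equals $v$. We say that $\mu$ has *anti-hub index at most $A$* if
$$\mu\{z:x\in B(z,v)\}\ge v/A \tag{3}$$
for almost every $x$ and all $0<v\le1$. Stone's lemma [25] bounds the same mass from above. No upper bound will be needed here.

Two classes of designs satisfy (3).

- Suppose that doubling the radius of a ball multiplies its mass by at most $A$. If the ball of radius $2r$ around $x$ has mass $v$, every $z$ within distance $r$ of $x$ satisfies $F(z,x)\le v$. This gives (3).
- On a sphere or a torus of any dimension, suppose that the largest and smallest values of the density have ratio $A$. Then $F(z,x)\le AF(x,z)$, which again gives (3).

The *price* of the ideal choice over a class $\mathcal M$ of designs is
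$$\inf_{\tilde\eta}\ \sup_{\mu\in\mathcal M}\ \sup_{\eta}\ R(\tilde\eta)/R^*,$$
where $\tilde\eta$ ranges over all estimates and $\eta$ over all measurable functions into $[0,1]$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $p$. We take $N$ larger than an absolute constant.

**Theorem 2.1 :** *The price of the ideal case specific choice of $k$ is*

*(a) $\asymp\min\{A,\log N\}$ over the designs, in all metric spaces, with anti-hub index at most $A$, for every $A\ge1$;*

*(b) $\asymp\log\log N$ over all designs on $\mathbb R$;*

*(c) $\asymp\log N$ over all designs on $\mathbb R^d$, for every $d\ge2$.*

*The upper bounds are attained by one procedure that does not know $\mu$, $A$ or $p$. The lower bounds hold even when $\mu$ is known.*

## 3 Aggregation with case specific weights

Testing each neighborhood on its own requires thresholds high enough to guard against chance fluctuations at all small scales. This is the source of the usual logarithm. We instead put a prior on entire assignments of neighborhoods to test cases, and let validation errors determine the weights.

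### 3.1 Details of the aggregation procedure

Take three disjoint parts of the training sample, each of size $n=\lfloor N/3\rfloor\ge N/4$. The first supplies *centers* $Z_1,\ldots,Z_n$. The second is the *reference sample*, from which $\hat\eta_k$ is now computed. The third is the *validation sample* $(X_1,Y_1),\ldots,(X_n,Y_n)$.

Let $\mathcal K$ be the set of powers $1,2,4,\ldots$ that are smaller than $n$. For $k\in\mathcal K$, let $\hat B(z,k)$ be the open ball around $z$ that extends to its $(k+1)$th nearest reference point. A random estimate $f$ is generated in one of four ways.

**(I) Random coverings, with parameter $a\in\mathcal K$.** Switch on each pair $(i,k)$ with $k\in\mathcal K$ and $k>a$, independently, with probability $1-e^{-a/k}$. Among the pairs that are on and satisfy $x\in\hat B(Z_i,k)$, take the one with the largest $k$, and then the smallest $i$. Put $\kappa(x)=k$ and $f(x)=\hat\eta_k(Z_i)$. If there is no such pair, put $\kappa(x)=a$ and $f(x)=\hat\eta_a(x)$.

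**(II) Random stopping.** Switch on each pair $(i,k)$ with $k\in\mathcal K$, independently, with probability $1-e^{-2/k}$. Let $\kappa(x)$ be the largest $k$ such that $(i,k)$ is on for one of the $k$ centers nearest to $x$. Put $\kappa(x)=1$ if there is none. Put $f(x)=\hat\eta_{\kappa(x)}(x)$.

**(III) Lepski's rule.** Let $\lambda=1+5\sqrt{\log N}$. Put $f(x)=\hat\eta_k(x)$ for the largest $k\in\mathcal K$ such that $|\hat\eta_k(x)-\hat\eta_j(x)|\le2\lambda/\sqrt j$ for all $j\le k$ in $\mathcal K$.

**(IV) Random intervals, when $\mathcal X=\mathbb R$.** Pool the reference points, the validation points and the test point. Divide the pool into blocks of consecutive points by the random partition of Lemma 3.2 in the Appendix. On each block, let $f$ be the mean of its reference labels, or zero if it has none.

The prior $\Pi$ uses (I) with parameter $a$ with probability $1/(8a)$. It uses (II) with probability $1/4$, (IV) with probability $1/4$ when it is available, and (III) otherwise. With
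$$\Pi_t(df)\propto\exp\Big[-\frac12\sum_{s\le t}\{Y_s-f(X_s)\}^2\Big]\Pi(df),$$
the aggregate is
$$\tilde\eta(x)=\frac1{n+1}\sum_{t=0}^n\int f(x)\,\Pi_t(df).$$

This last step is the progressive mixture of [8] and [27], with a prior that may depend symmetrically on the unlabeled points, as in [9]. The new ingredients are the priors. Prior (I) resembles random cutouts [19], and its use resembles the container method of combinatorics [22].

The idea behind (I) is as follows. Forbidding all balls that are too large for a center whose ideal parameter is $k^*$ costs about $a/k^*$ in log prior probability. This is $a$ times the variance that the oracle itself incurs there. If $a$ is a suitable multiple of $A$, the permitted balls cover a typical point with high probability at each scale. The chance of remaining uncovered then falls faster than the variance grows.

### 3.2 Risk bounds for the aggregate

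The first bound holds for every design. Let $u_A(x)$ be the supremum of those $u\in[0,1]$ such that (3) holds at $x$ for all $0<v\le u$.

**Theorem 3.1 :** *In every metric space, for every $\mu$, $\eta$ and $A\ge1$,*
$$R(\tilde\eta)\lesssim AR^*+\int\min\Big\{1,\frac1{Nu_A(x)}\Big\}\,d\mu(x).$$
*In particular, $R(\tilde\eta)\lesssim AR^*$ if the anti-hub index is at most $A$.*

For the standard normal design in a fixed dimension $d$, the doubling property holds at $x$ for radii up to $1/(1+|x|)$. The integral is then $O\{(\log N)^d/N\}$ for a constant $A$, which is negligible at nonparametric rates.

For the uniform design on $[0,1]$ and $\eta$ of bounded variation, (2) applies with $\beta=1$ and with $g$ the maximal function of the variation measure. The aggregate thus attains the minimax rate $N^{-2/3}$. For comparison, the best rate of linear estimates over such classes in the Gaussian model is $N^{-1/2}$ [11].

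Anti-hubs cause no loss when the oracle's choice does not change abruptly. Call a function $K:\mathcal X\to\{1,\ldots,N\}$ *$L$-regular* if
$$\frac1L\le\frac{K(x)+NF(x,y)}{K(y)+NF(x,y)}\le L\qquad\text{for all }x,y.$$
For such choices, we can also replace $\omega$ by the smaller quantity
$$b(x,u)=\sup_{v\le u}|\bar\eta(x,v)-\eta(x)|,$$
which allows for cancellation within balls.

**Theorem 3.2 :** *In every metric space, for every $\mu$, $\eta$, $L\ge1$ and every measurable $L$-regular $K$,*
$$R(\tilde\eta)\le C\int\Big\{b^2\big(x,K(x)/N\big)+\frac{L^2}{K(x)}\Big\}\,d\mu(x),$$
*where $C$ is an absolute constant.*

Taking $K$ constant and equal to $\lfloor\sqrt N\rfloor$ shows that the aggregate is consistent for every $\mu$ and $\eta$ in $\mathbb R^d$. The next result restricts neither the design nor the oracle.

**Theorem 3.3 :** *(a) In every metric space, $R(\tilde\eta)\lesssim(\log N)R^*$. (b) On the line, $R(\tilde\eta)\lesssim(\log\log N)R^*$.*

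Part (a) is the classical bound for Lepski's method, included for completeness. Part (b) uses a decomposition of a tree into paths, an idea borrowed from [24]. An iterated logarithm also occurs in the estimation of piecewise constant sequences [12].

## 4 Case studies

We now describe designs on which no estimate can do better. In each, $\eta$ equals $1/2$ except on one of several disjoint sets $F_1,\ldots,F_m$. As in [10], not knowing which one costs a multiple of $(\log m)/N$. The task is to place many such sets where few other test cases have them as neighbors, so that the oracle is barely affected.

### 4.1 A design with a given anti-hub index

Let $A\ge4$ and $\alpha=2/\min\{A,\log N\}$. Take two copies of a circle of length one. Spread mass $1-\alpha$ uniformly on the first and mass $\alpha$ uniformly on the second. Cut the second into $m=\lfloor\sqrt N\rfloor$ equal arcs $F_t$. The first circle and these arcs are called *components*.

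Let $\delta$ denote distance along the circle, ignoring the copy. Define the metric by $\rho=\delta$ within a component and $\rho=1+\delta$ between components.

### 4.2 A design on the line

Spread mass $2^{-t}$ uniformly on $C_t=[4^t,4^t+1]$ for $t\ge1$. The candidate sets are the $C_t$ with $2\le t\le\frac12\log_2N$. This design does not depend on $N$.

### 4.3 A design in the plane

Let $m=\lfloor N^{1/4}\rfloor$. For $1\le i\le2m$, let $v_i$ have polar coordinates $(\epsilon^i,\varphi_i)$, where
$$\varphi_i=\frac{i}{4m}\quad(i\text{ even}),\qquad\varphi_i=\frac\pi2+\frac{i}{4m}\quad(i\text{ odd}).$$
Give mass $1/2$ to the origin and mass $1/(4m^2)$ to each odd site. Divide the remainder equally among the even sites, so that each has at least $1/(4m)$.

Choose $\epsilon$ sufficiently small, and then spread each mass uniformly over a sufficiently small disc. In $\mathbb R^d$, use small balls. The candidate sets are the discs at the odd sites.

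**Theorem 4.1 :** *For every estimate, the supremum over $\eta$ of $R/R^*$ is $\gtrsim\min\{A,\log N\}$ on the design of Section 4.1, whose anti-hub index is at most $A$. It is $\gtrsim\log\log N$ on the design of Section 4.2, and $\gtrsim\log N$ on that of Section 4.3. If $R^*$ is defined with $1\le p<2$ instead, it is $\gtrsim\log N/\log\log N$ even for the uniform design on a circle.*

The last statement shows that the range of $p$ in Theorem 2.1(a) cannot be extended below $2$.

## 5 Computational aspects and related issues

The aggregate can be turned into an ordinary nearest neighbor rule with a case specific parameter. Compute $\hat\eta_k$ from the full sample, and let $\hat k(x)$ minimize $|\hat\eta_k(x)-\tilde\eta(x)|$. For every $k$,
$$|\hat\eta_{\hat k(x)}(x)-\eta(x)|\le|\hat\eta_k(x)-\eta(x)|+2|\tilde\eta(x)-\eta(x)|.$$
By (1), Theorems 3.1–3.3 therefore hold for $\hat\eta_{\hat k}$ as well.

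The aggregate is a finite weighted sum, but it has exponentially many terms. The configurations in (I) and (II) can be sampled by switching one pair at a time. We have no bound on the mixing time of this chain, and we do not claim a polynomial time algorithm. The constants have not been optimized.

## 6 Conclusions and discussion

The aim expressed in [13], of doing as well as the best $k$ for each test case, can be met within a constant factor when the design has no strong anti-hubs. The constant does not grow with the dimension, and no smoothness is assumed. The logarithm that is necessary at a single test point is necessary on average only for certain geometries, and these first occur in the plane.

Our results concern the squared error of the posterior estimate, and they bound the misclassification probability through it. A corresponding theory for the misclassification loss itself remains open, as do the case $p=2$ and an efficient implementation.

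## Appendix

The letter $c$ denotes positive absolute constants. In proving upper bounds we may assume $p\le4$, because $R^*$ increases with $p$.

Let $k^*(x)$ be the largest integer $k\le N$ with $k\,\omega^2(x,k/N)\le1$, and put $M=\int d\mu/k^*$. By the monotonicity of $\omega$, the integrand of $R^*$ is at least $1/(k^*+1)$. Hence
$$1/N\le M\le2R^*.$$

Let $V_k(z)=\mu(\hat B(z,k))$, so that $EV_k(z)=(k+1)/(n+1)$. The number of reference points in $B(z,k^*(z)/N)$ is binomial with mean at least $k^*(z)/4$. Chernoff's inequality gives
$$P\{V_k(z)>k^*(z)/N\}\le e^{-ck^*(z)}\qquad\text{if }16k\le k^*(z). \tag{4}$$

Given $V_k(z)=v$, the $k$ nearest reference points, listed in random order, are independent draws from $\mu$ conditioned on $B(z,v)$. Let $\bar\theta_k(z)$ be the mean of $\eta$ over these points. By Jensen's inequality,
$$E\big\{|\bar\theta_k(z)-\eta(z)|^p\mid V_k(z)=v\big\}\le k^*(z)^{-p/2}\qquad\text{if }v\le k^*(z)/N. \tag{5}$$

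**Lemma 3.1 :** *Write $X_{n+1}$ for the test point. Let $H$ be an event for the prior, which may depend on the centers, the reference sample and $X_1,\ldots,X_{n+1}$. Then*
$$R(\tilde\eta)\le\frac1{n+1}E\Big[\int\sum_{t=1}^{n+1}\{f(X_t)-\eta(X_t)\}^2\,\Pi(df\mid H)+2\log\frac1{\Pi(H)}\Big].$$

**Proof of Lemma 3.1 :** Let $f_t=\int f\,d\Pi_t$ and $S(f)=\sum_{t\le n+1}\{Y_t-f(X_t)\}^2$. The function $v\mapsto e^{-(y-v)^2/2}$ is concave on $[0,1]$ for $y\in\{0,1\}$. Applying Jensen's inequality for each $t$ and multiplying, we get
$$\exp\Big[-\frac12\sum_{t=1}^{n+1}\{Y_t-f_{t-1}(X_t)\}^2\Big]\ge\int e^{-S/2}\,d\Pi\ge\Pi(H)\exp\Big[-\frac12\int S\,d\Pi(\cdot\mid H)\Big].$$
Take logarithms and expectations. The conditional variances of the $Y_t$ cancel from the two sides.

The prior is symmetric in $X_1,\ldots,X_{n+1}$. Hence $E\{f_{t-1}(X_t)-\eta(X_t)\}^2$ is unchanged when $X_t$ is replaced by $X_{n+1}$. Convexity of the square completes the proof. □

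For priors (I)–(III), $f$ does not depend on $X_1,\ldots,X_{n+1}$. The first term in Lemma 3.1 is then the expectation of $\int(f-\eta)^2d\mu$.

**Proof of Theorem 3.1 :** Let $a$ be the least power of two that is at least $2A/c_0$, where $c_0\le1/8$ is the absolute constant in (6) below. If $a\notin\mathcal K$, then $AR^*\gtrsim1$ and there is nothing to prove. Sums over $j$ and $k$ run through $\mathcal K$.

Call $(i,k)$ *admissible* if $k^*(Z_i)\ge16k$ and $V_k(Z_i)\le k^*(Z_i)/N$. Let $H$ be the event that prior (I) is used with parameter $a$ and that only admissible pairs are on. By (4),
$$E\log\frac1{\Pi(H)}\le\log(8a)+an\int\Big\{\sum_{k>k^*/16}\frac1k+2e^{-ck^*}\Big\}d\mu\lesssim anM.$$
Given $H$, the admissible pairs remain independent and keep their original probabilities. From now on, $P$ and $E$ include this randomization.

*Step 1: the chance of remaining uncovered.* Put $u_k=k/(4n)$ and
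$$G_k(x)=\{z:x\in B(z,u_k),\ k^*(z)\ge16k\},\qquad g_k(x)=\min\{1,\mu(G_k(x))/u_k\}.$$
Let $T_k(x)$ be the number of admissible pairs $(i,k)$ with $x\in\hat B(Z_i,k)$.

A center located at $z\in G_k(x)$ is counted in $T_k(x)$ unless $B(z,u_k)$ contains more than $k$ reference points or the event in (4) occurs. For each $z$, these exceptions have total probability at most $2e^{-ck}$. Let $\phi$ be the fraction of the mass of $G_k(x)$ at which an exception occurs, with $\phi=0$ if that mass is zero. Then $E\phi\le2e^{-ck}$.

Given the reference sample, $T_k(x)$ is binomial with mean at least $kg_k(x)(1-\phi)/4$. By convexity in $\phi$,
$$Ee^{-T_k(x)}\le Ee^{-kg_k(x)(1-\phi)/8}\le e^{-kg_k(x)/8}+E\phi\le3e^{-c_0kg_k(x)}. \tag{6}$$
For $j\ge a$ we have $\sum_{k>j}a/k\le1$. Hölder's inequality therefore handles the dependence between scales:
$$P\{\kappa(x)\le j\}=E\prod_{k>j}e^{-aT_k(x)/k}\le\prod_{k>j}\big(Ee^{-T_k(x)}\big)^{a/k}\le3s_j(x),$$
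where $s_j(x)=\exp\{-c_0a\sum_{k>j}g_k(x)\}$.

*Step 2: the variance.* Put
$$h_k(x)=u_k^{-1}\mu\{z:x\in B(z,u_k),\ k^*(z)<16k\}.$$
If $u_k<u_A(x)$, then $g_k\ge(1/A-h_k)_+$ at $x$. Hence
$$e^{-c_0ag_k}\le e^{-2(1-Ah_k)_+}\le\tfrac14+Ah_k,\qquad\text{and so}\qquad s_{k/2}\le\tfrac14s_k+Ah_k\quad(k\ge2).$$
Let $k_A$ be the largest $k\in\mathcal K$ with $u_k<u_A(x)$. Then $k_A\gtrsim Nu_A(x)$. Multiplying the recursion by $2/k$ and summing over $2\le k\le k_A$ gives
$$\sum_{j\le k_A}\frac{s_j}j\le\frac2{k_A}+4A\sum_k\frac{h_k}k.$$
The terms with $j>k_A$ add at most $1/k_A$. If $k_A$ does not exist, then $Nu_A(x)\le1$, and we simply use $1/\kappa\le1$.

By Fubini's theorem, $\int h_k\,d\mu=\mu\{k^*<16k\}$, and so $\sum_kk^{-1}\int h_k\,d\mu\le32M$. We conclude that
$$E\int\frac{d\mu}\kappa\lesssim AM+\int\min\Big\{1,\frac1{Nu_A}\Big\}d\mu. \tag{7}$$

*Step 3: the bias.* Given all locations and the pairs that are on, $f(x)$ has variance at most $1/\kappa(x)$. This is covered by (7), so it remains to bound the squared conditional bias.

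If $x$ is uncovered, the squared bias is $\{\bar\theta_a(x)-\eta(x)\}^2$. When $k^*(x)\ge16a$, the expectation of this quantity is $\lesssim1/k^*(x)$ by (4) and (5). Otherwise it is at most $1\le16a/k^*(x)$. Uncovered points thus contribute $\lesssim aM$.

If $x$ is assigned to $(i,k)$, we use
$$\{\bar\theta_k(Z_i)-\eta(x)\}^2\le\frac1k+k^{p/2-1}|\bar\theta_k(Z_i)-\eta(x)|^p.$$
The first term is again covered by (7). For the second, we sum over all admissible pairs that are on and cover $x$. By (5) and the definition of $\omega$,
$$E\Big[1\{(i,k)\text{ admissible}\}\int_{\hat B(Z_i,k)}|\bar\theta_k(Z_i)-\eta|^p\,d\mu\Big]\le2^p\,\frac{k+1}{n+1}\int_{k^*\ge16k}(k^*)^{-p/2}\,d\mu.$$
There are $n$ centers, and each pair is on with probability at most $a/k$. Since $p>2$, the total is
$$\lesssim a\int(k^*)^{-p/2}\sum_{k\le k^*}k^{p/2-1}\,d\mu\lesssim aM.$$
As $a\lesssim A$, Lemma 3.1 gives the result. □

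**Proof of Theorem 3.2 :** Let $H$ be the event that prior (II) is used and that $(i,k)$ is off whenever $K(Z_i)<32Lk$. Then
$$E\log\frac1{\Pi(H)}\lesssim nL\int\frac{d\mu}{K}.$$
Condition the prior on $H$, and fix $x$.

Suppose that $\kappa(x)=k>K(x)/4$ because of a center $z$. Regularity gives $32Lk\le K(z)\le L\{K(x)+NF(x,z)\}$, so that $NF(x,z)>16k$. Thus $B(x,16k/N)$ contains fewer than $k$ centers, an event of probability at most $e^{-ck}$. Summing over $k$, we get
$$P\{\kappa(x)>K(x)/4\}\lesssim1/K(x).$$
For $K(x)<4$ this bound is trivial.

Next, every $z$ with $NF(x,z)\le K(x)/(2L)$ satisfies $K(z)\ge K(x)/(2L)$. Except with probability $e^{-cK(x)/L}$, there are at least $K(x)/(16L)$ centers of this kind. In that case, for each $k\le K(x)/(64L^2)$, none of the $k$ nearest centers is forced to be off at scale $k$. Each such scale then has a pair on among them with probability $1-e^{-2}$, independently of the other scales. Since $2e^{-2}<1$, we obtain $E\{1/\kappa(x)\}\lesssim L^2/K(x)$.

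Finally, $\kappa$ is independent of the reference sample, and $\kappa\le K/4$ implies $\kappa/n\le K/N$. By (1), applied with sample size $n$,
$$E\{f(x)-\eta(x)\}^2\le2b^2(x,K(x)/N)+8E\{1/\kappa(x)\}+P\{\kappa(x)>K(x)/4\}.$$
Lemma 3.1 completes the proof. None of the constants involves $p$. □

For the line, label the $m=2n+1$ pooled points $1,\ldots,m$ from left to right. Let $I(i,k)$ consist of the $k$ pooled points nearest to $i$, including $i$ itself. It is an interval of indices. Its endpoints are nondecreasing in $i$, because of two fixed points the right one can only become the nearer as $i$ moves to the right.

Given $\theta\in[0,1]^m$, let $k_i$ be the largest integer in $[1,m]$ such that
$$\sum_{j\in I(i,k)}(\theta_j-\theta_i)^2\le k/k_i\qquad\text{for all }k\le k_i.$$
Put $\hat M=\sum_i1/k_i\ge1$.

**Lemma 3.2 :** *There is a distribution on partitions of the pool into intervals, depending only on the pooled locations, with the following property. For every $\theta$, some partition has $\lesssim\hat M$ blocks, has a within-block sum of squares of $\theta$ that is $\lesssim\hat M$, and has probability at least $(\log m)^{-C\hat M}$, where $C$ is an absolute constant.*

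**Proof of Lemma 3.2 :** We first build a binary tree of intervals whose root is the whole pool. A node $J$ of size $q<8$ is terminal. Otherwise, let $z_0$ be its $\lceil q/2\rceil$th point. If $3q\le m$, then $I(z_0,3q)$ contains either the $q$ points just to the left of $J$ or the $q$ points just to its right. Call $J$ a *left* node in the first case, and also when $3q>m$. Call it a *right* node otherwise.

The *light* child of a left node consists of its first $\lfloor q/4\rfloor$ points, and the *heavy* child consists of the rest. The *witnesses* of $J$ are the points after the light child, up to and including $z_0$. Right nodes are treated symmetrically.

Every nonterminal node has at least $q/4$ witnesses, and its children have size at most $7q/8$. Monotonicity of the endpoints gives the following property when $3q\le m$.

$(*)$ For every witness $z$, the interval $I(z,3q)$ contains the light child and the $q$ points adjacent to $J$ on that side.

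*The distribution.* Start a path at the root, and follow heavy children for a number of steps chosen uniformly among those possible. There are $O(\log m)$ choices. The light children removed on the left form one block, and those removed on the right form another. If the path ends at a terminal node, that node is a third block. Otherwise, start new paths from both of its children.

*The partition.* Call a nonterminal node *smooth* if some witness has $k_z\ge3q$, and *rough* otherwise. Continue each path exactly as long as its nodes are smooth. The sizes of the nodes containing a given point decrease geometrically. The number of rough nodes is therefore at most
$$\sum_J\frac4{|J|}\,\#\{z\in J:k_z<3|J|\}\lesssim\hat M.$$
Thus there are $\lesssim\hat M$ paths. This proves the claims on the number of blocks and on the probability.

*The sum of squares.* For a smooth node $J$, choose the witness $z$ with the largest $k_z$, and put $e(J)=3q/k_z\le1$. Then $\sum_{j\in I(z,3q)}(\theta_j-\theta_z)^2\le e(J)$.

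Let $J_1,J_2,\ldots$ be the smooth left nodes of one path. Let $q_t$ be their sizes, and let $w_t$ be the values of $\theta$ at their chosen witnesses. By $(*)$, the $q_{t+1}$ points just to the left of $J_{t+1}$ lie in the intervals of both the $t$th and the $(t+1)$th witness. Hence
$$q_{t+1}(w_{t+1}-w_t)^2\le2e(J_t)+2e(J_{t+1}).$$
Also,
$$\sqrt{q_t}\,|w_t-w_1|\le\sum_{2\le s\le t}(7/8)^{(t-s)/2}\sqrt{q_s}\,|w_s-w_{s-1}|.$$
Young's convolution inequality gives $\sum_tq_t(w_t-w_1)^2\lesssim\sum_te(J_t)$. By $(*)$ again, the sum of squares of the left block about $w_1$ is $\lesssim\sum_te(J_t)$. Right blocks are symmetric, and a terminal block contributes at most $8$.

It remains to sum $e(J)$ over the smooth nodes on all paths. The last $16$ smooth nodes of each path contribute at most $16$. For any other such node $J$, the node $16$ steps later has size at most $q/8$. So at least $q/8$ witnesses of $J$ are removed within those steps, and $e(J)\le24\sum1/k_z$, where the sum is over these witnesses. A point is removed only once, so it appears in at most $16$ of these sums. The total is $\lesssim\hat M$. □

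**Proof of Theorem 3.3 :** (a) Fix $x$, and assume $k^*(x)\ge4$, the other case being trivial. Let $k$ be the largest element of $\mathcal K$ not exceeding $k^*(x)/4$. Using Bernstein's inequality in the argument for (1), we get
$$P\{|\hat\eta_j(x)-\bar\eta(x,j/n)|>t/\sqrt j\}\le4e^{-t^2/10}.$$
For $j\le k$ we also have $|\bar\eta(x,j/n)-\eta(x)|\le1/\sqrt j$. So with probability at least $1-1/N$, we have $|\hat\eta_j(x)-\eta(x)|\le\lambda/\sqrt j$ for all $j\le k$ in $\mathcal K$.

On this event, rule (III) selects a value at least $k$, and its error is at most $3\lambda/\sqrt k$. Its risk is therefore $\lesssim M\log N$, and Lemma 3.1 applies.

(b) Let $\theta$ list the values of $\eta$ on the pool. Let $H$ be the event that prior (IV) produces the partition given by Lemma 3.2.

Given the pooled locations, the reference points form a uniformly random subset, of proportion $\pi=n/m\ge1/3$. Consider a block of size $q$ on which $\theta$ has mean $\bar\theta$. Let it contain $r$ reference points, with label sum $S$. Both $r$ and $S$ have variance at most $q$, and
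$$\pi q(f-\bar\theta)=f\cdot(\pi q-r)+(S-\pi q\bar\theta).$$
Hence $E\{q(f-\bar\theta)^2\}\le36$. Lemmas 3.1 and 3.2 now give
$$R(\tilde\eta)\lesssim(\log\log N)\,E\hat M/N.$$

It remains to show that a pooled point at $x$ satisfies $E(1/k_i)\lesssim1/k^*(x)$. We may assume $k^*=k^*(x)\ge16$. Let $k_0$ be the largest power of two not exceeding $k^*/16$. Define $V_k$ using the other $2n$ pooled points, and let $W_k$ be the mean of $\{\eta-\eta(x)\}^2$ over the $k$ nearest of them. From the definition of $k_i$,
$$\frac1{k_i}\le\frac1{k_0}+4\max_{k\le k_0}W_k,$$
where $k$ runs through powers of two.

As in (4), we have $V_{k_0}\le k^*/N$ except with probability $e^{-ck^*}$. Given $V_k=v\le k^*/N$, the variable $W_k$ is a mean of $k$ independent variables whose $L^{p/2}$ norms are at most $1/k^*$.

We use the inequality $E|\sum\xi_j|^s\le2\sum E|\xi_j|^s$, valid for independent centered variables and $1\le s\le2$ [26]. With $s=p/2$, it gives
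$$E\big[(W_k-1/k^*)_+\,1\{V_k\le k^*/N\}\big]\lesssim k^{2/p-1}/k^*.$$
These bounds are summable over powers of two, which proves the claim. Thus $E\hat M\lesssim NM$. □

**Lemma 4.1 :** *Let $m\ge16$, and let $F_1,\ldots,F_m$ be disjoint sets with $N\mu(F_t)\ge\log m$. Put $\eta_t=\frac12+\gamma_t1_{F_t}$, where $\gamma_t^2=\log m/\{16N\mu(F_t)\}$. Then every estimate has risk at least $\log m/(64N)$ under some $\eta_t$.*

**Proof of Lemma 4.1 :** The Kullback–Leibler divergence of the sample under $\eta_t$ from the sample under $\eta\equiv1/2$ is at most $4N\mu(F_t)\gamma_t^2=\frac14\log m$. By Fano's inequality, any guess of $t$ is wrong, for some $t$, with probability at least
$$1-\frac{\frac14\log m+\log2}{\log m}\ge\frac12.$$
Apply this to the guess that selects the $\eta_t$ nearest to the estimate in $L^2(\mu)$. The squared distance between any two of the $\eta_t$ is $\log m/(8N)$. A wrong guess forces a squared error of at least a quarter of this. □

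**Proof of Theorem 4.1 :** We apply Lemma 4.1 and bound $R^*$ under each $\eta_t$. We repeatedly use the fact that, if $\eta$ is almost everywhere equal to $\eta(x)$ on $B(x,u)$, the integrand of $R^*$ at $x$ is at most $2/(Nu)$. This holds for every $p$.

*Section 4.1.* Each arc has mass $s=\alpha/m$. We first check that the left side of (3) is at least $\alpha v/2$, which is at least $v/A$.

- If $x$ is on the first circle, use the points $z$ of that circle with $\delta(z,x)\le v/2$. Their mass is $(1-\alpha)v$.
- If $x$ is in an arc and $v\le2s$, use the points of that arc separated from $x$ by mass at most $v/2$. Their mass is at least $v/2$.
- If $x$ is in an arc and $v>2s$, use the points of the second circle with $\delta(z,x)\le v/4$. They satisfy $F(z,x)\le s+v/2\le v$, and their mass is $\alpha v/2$.

Under $\eta_t$, we may take $u=1/2$ on the first circle and $u=s$ on $F_t$. At a point of another arc, at circular distance $r$ from $F_t$, we may take $u=\max\{s,2r\}$. Hence
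$$NR^*\lesssim1+\alpha\int_0^{1/2}\frac{dr}{\max\{s,2r\}}\lesssim\alpha\log N.$$
Since $\log m\asymp\log N$, the ratio is $\gtrsim1/\alpha$.

*Section 4.2.* A growing ball around a point of $C_s$ absorbs $C_s,C_{s-1},\ldots,C_1$, in this order, before it meets $C_{s+1}$. Suppose that $C_t$ is the exceptional set. On $C_s$ we may take $u=1/2$ if $s<t$, $u=2^{-t}$ if $s=t$, and $u=2^{-t-1}$ if $s>t$. The sets with $s>t$ have total mass $2^{-t}$, so $R^*\le10/N$. The number of candidates is of order $\log N$, and the ratio is $\gtrsim\log\log N$.

*Section 4.3.* For $i<j$,
$$|v_i-v_j|^2-|v_i|^2=\epsilon^{i+j}\{\epsilon^{j-i}-2\cos(\varphi_i-\varphi_j)\}.$$
The cosine is positive when $i$ is odd. It is negative when $i$ is even and $j$ is odd. For $j<i$ and $\epsilon<1/2$, the site $v_j$ is farther from $v_i$ than the origin is. Consequently, for small $\epsilon$, two facts hold.

- The site nearest to an odd site $v_i$, the origin included, is the even site $v_{i+1}$.
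- Every even site is nearer to the origin than to any odd site.

The inequalities are strict, so they persist for small discs. We may therefore take $u=1/2$ at the origin and at the even sites, $u=1/(4m^2)$ on $F_t$, and $u=1/(4m)$ at the other odd sites. The odd sites have total mass $1/(4m)$, so $R^*\le8/N$. The ratio is $\gtrsim\log N$.

*The case $p<2$.* Cut the circle into $m=\lfloor\sqrt N\rfloor$ arcs of length $s=1/m$, and put $\Lambda=Ns\gamma_t^2=\frac1{16}\log m$. At distance $r$ from the boundary of $F_t$, the integrand of $R^*$ is at most $1/(Nr)$. Taking $k=N$ bounds it also by $1/N+\gamma_t^2\min\{1,(s/r)^{2/p}\}$.

Use the first bound for $s/\Lambda\le r\le s\Lambda^{p/(2-p)}$ and the second elsewhere. This gives $R^*\lesssim(\log\log N)/N$, and the ratio is $\gtrsim\log N/\log\log N$. □

**Proof of Theorem 2.1 :** The upper bounds follow from Theorems 3.1 and 3.3. The lower bounds follow from Theorem 4.1, except in (a) when $A<4$.

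In that case, take the uniform design on a circle, whose index is one, and let $\eta$ be an unknown constant. Then $R^*=1/N$, while the minimax risk for a binomial proportion is of order $1/N$. □
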